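# The Extension Complexity of the Continuous Mixing Polyhedron with Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conforti, Di Summa and Wolsey [3] gave an extended formulation with $\mathcal O(n^2)$ variables and $\mathcal O(n^3)$ constraints for the convex hull of the continuous mixing set with flows

$$X^{\rm CMF}=\{(s,r,x,y)\in\mathbb R_+\times\mathbb R^n_+\times\mathbb R^n_+\times\mathbb Z^n_+ :\ s+r_t+x_t\ge b_t,\ x_t\le y_t,\ 1\le t\le n\}.$$

For every positive rational vector $b$ we determine the minimum size of such a formulation up to a constant factor. Let $N\le n(n+1)$ count the pairs $(f,t)$ with $f<b_t$, where $f$ is zero or the fractional part of a component of $b$. We give a formulation with $\mathcal O(n)$ variables and $\mathcal O(N)$ inequalities, and prove that every extended formulation has at least $N/5$ inequalities. The worst-case size is therefore $\Theta(n^2)$, and this remains true if second-order cones are allowed. When $b\le\mathbf 1$, the minimum number of inequalities is $N+\mathcal O(n)$. We also optimize a linear function over $X^{\rm CMF}$ with $\mathcal O(n\log n)$ arithmetic operations, comparisons and roundings.

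**Keywords:** integer programming, mixing sets, extended formulations.

## 1 Introduction

Mixing sets are a standard source of strong formulations for lot-sizing problems, and the use of these formulations is limited mainly by their size. A basic example is the *continuous mixing set* $X^{\rm CM}$:

$$s+r_t+y_t\ge b_t,\ \ 1\le t\le n;\qquad s\in\mathbb R_+,\ r\in\mathbb R^n_+,\ y\in\mathbb Z^n_+ . \tag{1}$$

Miller and Wolsey [11] described its convex hull with $\mathcal O(n^2)$ variables and constraints. Van Vyve [13] reduced the number of variables to $\mathcal O(n)$.

Our subject is the *continuous mixing set with flows* $X^{\rm CMF}$:

$$s+r_t+x_t\ge b_t,\ \ x_t\le y_t,\ \ 1\le t\le n;\qquad s\in\mathbb R_+,\ r,x\in\mathbb R^n_+,\ y\in\mathbb Z^n_+ . \tag{2}$$

Conforti, Di Summa and Wolsey [3] introduced it as a relaxation of constant capacity lot-sizing with backlogging, and as an exact model of a two stage stochastic version of that problem. In the latter, $s$ is the initial stock and $b_t,r_t,x_t,y_t$ are the demand, backlog, production and number of batches in scenario $t$, the unit being one batch. Their main theorem is an extended formulation of ${\rm conv}(X^{\rm CMF})$ with $\mathcal O(n^2)$ variables and $\mathcal O(n^3)$ constraints.

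The network formulations of Conforti, Di Summa, Eisenbrand and Wolsey [2] (see also [6]), used with a separate list of fractional parts for each variable, bring the number of constraints down to $\mathcal O(n^2)$, still with $\mathcal O(n^2)$ variables. This is the best bound we know of. Conforti, Wolsey and Zambelli [5] described the convex hull in the original space. More recently, Yu and Küçükyavuz [15] derived the description of ${\rm conv}(X^{\rm CM})$ from $L^\natural$-convexity, and Zambelli [16] used $L$-convexity to optimize in strongly polynomial time over all the sets of [2]. We are not aware of an earlier superlinear lower bound on the size of extended formulations for either (1) or (2).

We need some notation to state our results. An *extended formulation* of a polyhedron $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. The *extension complexity* ${\rm xc}(P)$ is the minimum number of inequalities in such a system. We write $f(a)=a-\lfloor a\rfloor$ and $a^+=\max\{a,0\}$. Throughout, $b$ is rational and, as in [3], positive, and $C\ge2$ is an integer such that $Cb$ is integral. Define

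$$F=\{0,f(b_1),\dots,f(b_n)\},\qquad m=|F|,\qquad m_t=|\{f\in F: f<b_t\}|,\qquad N=\sum_{t=1}^n m_t .$$

Thus $m\le n+1$ and $n\le N\le nm$. If $b\ge\mathbf 1$ then $N=nm$, and if the $f(b_t)$ are pairwise distinct then $N\ge n(n+1)/2$. Our main result (Theorem 13) is

$$\max\{N/5,\ N-m^2-2n\}\ \le\ {\rm xc}({\rm conv}(X^{\rm CMF}))\ \le\ N+\min\{N,\ 2n\lceil\log_2C\rceil\}+5n+3, \tag{3}$$

where the upper bound is obtained with at most $5n+3$ variables.

In Sect. 2 we construct two formulations that give the upper bound. The first extends Van Vyve's formulation to the flow variables. The second needs only $\mathcal O(\log C)$ inequalities for each flow variable. It also yields a formulation of size $\mathcal O(n\log C)$ for the mixing set with flows [4], for which the earlier formulations known to us are quadratic in the worst case.

In Sect. 3 we prove the lower bound. It already holds for ${\rm conv}(X^{\rm CM})$, so the formulations of [11] and [13] have optimal order in the worst case. A bound of the same order holds for the number of cones in a second-order cone formulation, and for the total number of matrix entries in a semidefinite one.

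In Sect. 4 we combine these results. We also obtain the leading constant in two cases: when $b\le\mathbf 1$ and $N/n\to\infty$, and when $b\ge\mathbf 1$, $m=o(n)$ and $\log C=o(m)$. For general $b$ we do not determine it. In Sect. 5 we add bounds on the integer variables and give the $\mathcal O(n\log n)$ algorithm.

## 2 Two Extended Formulations for conv($X^{\rm CMF}$)

Let $B=F+\mathbb Z$. A *cell* is an interval $(\beta,\beta']$ whose ends are consecutive points of $B$. For $1\le t\le n$ let

$$B_t=\{\beta\in B:\ \beta\ge0,\ b_t-1\le\beta<b_t\}.$$

Then $|B_t|=m_t$. The valid inequalities of this section come from the following form of mixed-integer rounding.

**Lemma 1.** *Let $a,u\in\mathbb R$ and $a-1\le\beta\le a$.*

1. $\int_{a-1}^a\lceil v-u\rceil\,dv=a-u$ *and* $\int_{a-1}^a\lceil v-u\rceil^+dv=(a-u)^+$.
2. $\int_\beta^a\lceil v-u\rceil\,dv\le(a-u)^+$. *Equality holds if $\beta\le u\le\beta+1$. The inequality is strict if $\beta<a$ and $u>\beta+1$.*

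*Proof.* 1. On $(a-1,a]$ the function $\lceil v-u\rceil$ equals $\lfloor a-u\rfloor+1$ on the last subinterval of length $f(a-u)$, and $\lfloor a-u\rfloor$ elsewhere. This gives the first identity. The second follows because two consecutive integers are both nonnegative or both nonpositive.

2. The inequality follows from the second identity. If $\beta\le u\le\beta+1$, then on $(\beta,a]$ the integrand is $1$ for $v>u$ and $0$ otherwise, so equality holds. If $\beta<a$ and $u>\beta+1$, the right-hand side is zero, while the integrand is nonpositive on $(\beta,a]$ and negative on $(\beta,\min\{a,u-1\}]$. □

### 2.1 A Formulation with a Linear Number of Variables

Write $F=\{f_0,\dots,f_{m-1}\}$ with $0=f_0<\dots<f_{m-1}$, and put $f_m=1$. We introduce variables $\mu_1,\dots,\mu_m$ and view them as a step function:

$$\mu(v)=\mu_j+i\quad\text{for } v\in(i+f_{j-1},\,i+f_j],\ i\in\mathbb Z .$$

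So $\mu$ is constant on cells and $\mu(v+1)=\mu(v)+1$. The integral of $\mu$ over a fixed interval is an affine function of $\mu_1,\dots,\mu_m$. Hence the following system is linear:

$$s=-\textstyle\int_{-1}^0\mu \tag{4}$$

$$\mu_1\le\dots\le\mu_m\le\mu_1+1,\qquad \mu_m\le1 \tag{5}$$

$$r_t+(b_t-\beta)y_t\ge\textstyle\int_\beta^{b_t}\mu,\qquad 1\le t\le n,\ \beta\in B_t \tag{6}$$

$$r_t+x_t\ge\textstyle\int_\beta^{b_t}\mu,\qquad 1\le t\le n,\ \beta\in B_t \tag{7}$$

$$r\ge\mathbf 0,\qquad \mathbf 0\le x\le y . \tag{8}$$

Constraints (5) say that $\mu$ is nondecreasing and $\mu(0)\le0$. Up to a change of variables, (4)–(5) is the expansion of $s$ used in [2, 3], and (6) plays the role of the quadratic family of inequalities in [13]. Unlike in [2, 3], only $s$ is expanded. The proof rounds all variables with one random threshold, a classical device (see [1]).

**Theorem 2.** *System (4)–(8) is an extended formulation of ${\rm conv}(X^{\rm CMF})$ with at most $4n+2$ variables and at most $2N+4n+2$ inequalities.*

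*Proof.* There are $3n+1+m$ variables and $2N+3n+m+1$ inequalities.

Let $(s,r,x,y)\in X^{\rm CMF}$. On each cell, define $\mu$ as the average of $\lceil v-s\rceil$ over that cell. Then $\mu$ is nondecreasing, $\mu(v+1)=\mu(v)+1$ and $\mu(0)\le0$. Moreover $\mu$ and $\lceil v-s\rceil$ have the same integral between any two points of $B$. Lemma 1 gives (4), and also

$$\textstyle\int_\beta^{b_t}(\mu-y_t)\le(b_t-s-y_t)^+\le r_t,\qquad \int_\beta^{b_t}\mu\le(b_t-s)^+\le r_t+x_t .$$

So the system is satisfied.

Conversely, let $(s,r,x,y,\mu)$ satisfy (4)–(8). Choose $\theta$ uniformly in $[0,1)$ and recall that $\mathbb E\lfloor a+\theta\rfloor=a$ for every real $a$. Put

$$y_t^\theta=\lfloor y_t+\theta\rfloor,\qquad \mu^\theta(v)=\lfloor\mu(v)+\theta\rfloor,\qquad s^\theta=\max\{v:\mu^\theta(v)\le0\}.$$

The maximum exists because cells are closed on the right, and $s^\theta\ge0$ because $\mu(0)\le0$. For an integer $i$, the conditions $\mu^\theta(v)\le i$, $\mu^\theta(v-i)\le0$ and $v-i\le s^\theta$ are equivalent. Therefore $\mu^\theta(v)=\lceil v-s^\theta\rceil$. By Lemma 1, $s^\theta=-\int_{-1}^0\mu^\theta$, so (4) gives $\mathbb E s^\theta=s$.

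CLAIM: *For every $t$ and every real $\eta\ge0$,*

$$\mathbb E\,(b_t-s^\theta-\lfloor\eta+\theta\rfloor)^+=\max_{\beta\in B_t\cup\{b_t\}}\ \int_\beta^{b_t}(\mu-\eta).$$

PROOF. By Lemma 1, the random variable on the left equals $\int_{b_t-1}^{b_t}(\mu^\theta-\lfloor\eta+\theta\rfloor)^+$. The difference $\mu^\theta(v)-\lfloor\eta+\theta\rfloor$ is nonnegative for all $\theta$ if $\mu(v)\ge\eta$, and nonpositive for all $\theta$ otherwise. So the expectation is $\int_{b_t-1}^{b_t}(\mu-\eta)^+$. Since $\mu$ is nondecreasing and $\mu(0)\le0\le\eta$, the points of $(b_t-1,b_t]$ where $\mu>\eta$ form an interval $(\beta,b_t]$ with $\beta\in B_t\cup\{b_t\}$. The claim follows.

Fix $t$ and let $\rho^\theta=(b_t-s^\theta-y_t^\theta)^+$ and $\delta^\theta=(b_t-s^\theta)^+$. The claim for $\eta=y_t$ and $\eta=0$, together with (6)–(8), gives

$$\mathbb E\rho^\theta\le r_t,\qquad \mathbb E\delta^\theta\le r_t+x_t .$$

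Let $\xi^\theta=\delta^\theta-\rho^\theta=\min\{\delta^\theta,y_t^\theta\}$.

CASE 1: $x_t\le\mathbb E\xi^\theta$. Choose $\lambda\in[0,1]$ so that $x_t^\theta=\lambda\xi^\theta$ has mean $x_t$, and put $r_t^\theta=\delta^\theta-x_t^\theta$.

CASE 2: $x_t>\mathbb E\xi^\theta$. As $x_t\le y_t$, we can choose $\lambda\in[0,1]$ so that $x_t^\theta=(1-\lambda)\xi^\theta+\lambda y_t^\theta$ has mean $x_t$. Put $r_t^\theta=\rho^\theta$.

In both cases $0\le x_t^\theta\le y_t^\theta$, $r_t^\theta\ge0$, $r_t^\theta+x_t^\theta\ge\delta^\theta$ and $\mathbb E r_t^\theta\le r_t$. Add the constant $r_t-\mathbb Er_t^\theta$ to $r_t^\theta$. The random point $(s^\theta,r^\theta,x^\theta,y^\theta)$ then lies in $X^{\rm CMF}$, takes finitely many values and has mean $(s,r,x,y)$. □

*Remark 3.* The system becomes sparse in the variables $z_j=\int_0^{f_j}\mu$, where $z_0=0$. Indeed $\mu_j=(z_j-z_{j-1})/(f_j-f_{j-1})$ and $\int_0^{i+f_j}\mu=iz_m+z_j+if_j+i(i-1)/2$. Each constraint then involves at most five variables, so there are $\mathcal O(N)$ nonzero coefficients in all.

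**Corollary 4.** *If $b\le\mathbf 1$, then ${\rm conv}(X^{\rm CMF})$ has an extended formulation with at most $4n+2$ variables and at most $N+5n+3$ inequalities.*

*Proof.* Replace (4) by $s\ge-\int_{-1}^0\mu$, replace (5) by $0\le\mu_1\le\dots\le\mu_m\le1$, and keep (7) only for $\beta=0$. This leaves $N+4n+m+2$ inequalities.

A point of $X^{\rm CMF}$ remains feasible when $s$ is replaced by $\min\{s,1\}$, and the function $\mu$ constructed above for the new point has $\mu_1\ge0$. So the modified system is valid. Conversely, it forces $\mu\ge0$ on $(0,1]$ and hence implies all of (5) and (7). Now apply Theorem 2 and the fact that increasing $s$ preserves feasibility. □

### 2.2 A Formulation with Few Inequalities for the Flow Variables

The variables $\mu$ record the position of $s$ modulo $1$. If we record it modulo $2$ instead, then for each $t$ the inequalities (7) can be replaced by $\mathcal O(\log C)$ others.

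Introduce variables $\nu_1,\dots,\nu_{2m}$, one for each cell in $(0,2]$ from left to right. Extend them to a function $\nu$ that is constant on cells and satisfies $\nu(v+2)=\nu(v)+1$. In this subsection $\mu$ is an abbreviation:

$$\mu(v)=\nu(v)+\nu(v-1).$$

This function is constant on cells and satisfies $\mu(v+1)=\mu(v)+1$, as before. Let $L=\lceil\log_2C\rceil$ and

$$\Omega=\{2^{-i},\ 1-2^{-i}:\ 1\le i\le L\}\cup\{1\},$$

so that $|\Omega|=2L$. The new constraints are

$$\nu_1\le\dots\le\nu_{2m}\le\nu_1+1,\qquad\mu(0)\le0 \tag{9}$$

$$r_t+x_t\ge\textstyle\int_{b_t-2w}^{b_t}\nu,\qquad1\le t\le n,\ w\in\Omega . \tag{10}$$

**Lemma 5.** *Constraints (9)–(10) imply (5) and (7).*

*Proof.* By (9), $\nu$ is nondecreasing. Hence so is $\mu$, and (5) holds.

Let $\beta\in B_t$ and $w=b_t-\beta$, so that $w\in\{1/C,2/C,\dots,1\}$. We first find $w_1,w_2\in\Omega$ with

$$w\le2w_1\le2w\le2w_2\le1+w. \tag{11}$$

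If $w\in\Omega$, take $w_1=w_2=w$. Otherwise $2^{-L}<w<1-2^{-L}$, and we take the consecutive elements $w_1<w<w_2$ of $\Omega\setminus\{1\}$. Then either $w_2=2w_1\le1/2$, or $w_1\ge1/2$ and $2w_2=1+w_1$. In both cases (11) holds.

The function $H(\tau)=\int_{b_t-\tau}^{b_t}\nu$ is concave, because $\nu$ is nondecreasing. Let $\ell$ be the affine function that agrees with $H$ at $w$ and at $1+w$. Then $\ell\le H$ on $[w,1+w]$, an interval that contains $1$, $2w_1$ and $2w_2$. Therefore

$$\begin{aligned}\int_\beta^{b_t}\mu&=H(w)+H(1+w)-H(1)\le\ell(w)+\ell(1+w)-\ell(1)=\ell(2w)\\&\le\max\{\ell(2w_1),\ell(2w_2)\}\le\max\{H(2w_1),H(2w_2)\}\le r_t+x_t .\end{aligned}$$

This is (7). □

**Theorem 6.** *Constraints (4), (6) and (8)–(10) form an extended formulation of ${\rm conv}(X^{\rm CMF})$ with at most $5n+3$ variables and at most $N+2n\lceil\log_2C\rceil+5n+3$ inequalities.*

*Proof.* There are $3n+1+2m$ variables and $N+2Ln+3n+2m+1$ inequalities. By Lemma 5 and Theorem 2, the projection of the solution set is contained in ${\rm conv}(X^{\rm CMF})$.

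Given $(s,r,x,y)\in X^{\rm CMF}$, let $\nu$ be the average of $\lceil(v-s)/2\rceil$ on each cell. Since $\lceil a/2\rceil+\lceil(a-1)/2\rceil=\lceil a\rceil$ for all $a$, the resulting $\mu$ is the function used in the proof of Theorem 2. So (4), (6), (8) and (9) hold. For $\beta\in B\cap[b_t-2,b_t]$, Lemma 1 gives

$$\int_\beta^{b_t}\nu=2\int_{\beta/2}^{b_t/2}\lceil v-s/2\rceil\,dv\le(b_t-s)^+\le r_t+x_t .$$

The left-hand side is affine in $\beta$ between consecutive points of $B$. So the bound holds for all $\beta\in[b_t-2,b_t]$, which proves (10). □

The *mixing set with flows* [4] is $X^{\rm MF}=\{(s,x,y):(s,\mathbf 0,x,y)\in X^{\rm CMF}\}$.

**Corollary 7.** *The polyhedron ${\rm conv}(X^{\rm MF})$ has an extended formulation with $\mathcal O(n)$ variables and at most $2n\lceil\log_2C\rceil+5n+3$ inequalities.*

*Proof.* It is the face $r=\mathbf 0$ of ${\rm conv}(X^{\rm CMF})$, so we set $r=\mathbf 0$ in Theorem 6. As $\mu$ is nondecreasing, the inequalities (6) for an index $t$ then reduce to the single inequality $y_t\ge\mu(b_t)$. □

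## 3 A Lower Bound for the Continuous Mixing Polyhedron

We now show that, once the variables $r$ are present, the number of inequalities cannot be reduced by more than a constant factor. The proof applies to conic formulations as well.

A *conic formulation* of a polyhedron $P$ is a representation $P=\pi(K\cap A)$, where $K=K_1\times\dots\times K_M$ is a product of finite-dimensional closed convex cones, $A$ is an affine subspace and $\pi$ is an affine map. Let $d_i$ be the largest number of strict inclusions in a chain of nonempty faces of $K_i$. Thus $d_i=0$ for a linear space, $d_i=1$ for $\mathbb R_+$, $d_i\le2$ for a second-order cone of any dimension, and $d_i=k$ for the cone of positive semidefinite $k\times k$ matrices. An extended formulation is the case of one linear space and one factor $\mathbb R_+$ for each inequality.

For linear formulations, our argument is a weighted rectangle covering bound in the tradition of Yannakakis [14] (see [8]). Chains of faces were used as obstructions to conic formulations by Saunderson [12]; see also [7]. The next lemma is standard. Call an affine function *supporting* if its minimum over $P$ is zero.

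**Lemma 8.** *Let $P=\pi(K\cap A)$ be a conic formulation. For every supporting function $g$ there are nonempty faces $G_i(g)$ of $K_i$ such that, for $z\in K\cap A$,*

$$g(\pi(z))=0\iff z_i\in G_i(g)\ \text{ for all } i .$$

*Moreover, if $P$ is pointed then $\sum_id_i\ge\dim P$.*

*Proof.* Let $z^*$ be a relative interior point of the convex set $Z=\{z\in K\cap A:g(\pi(z))=0\}$. Let $G_i(g)$ be the face of $K_i$ that has $z_i^*$ in its relative interior. If $z\in Z$, the segment from $z$ to $z^*$ extends beyond $z^*$ in $Z$, so $z_i\in G_i(g)$ for all $i$. If $z\in A\cap\prod_iG_i(g)$, the segment extends beyond $z^*$ in this set. On the extended segment $g\circ\pi$ is affine, nonnegative and zero at $z^*$, so it is zero at $z$.

In particular, $G_i(g)$ is the smallest face containing $z_i$ for all $z\in Z$. So a chain of nonempty faces of $P$ gives a chain of products $\prod_iG_i(g)$ with as many strict inclusions. A pointed polyhedron has such a chain with $\dim P$ strict inclusions. □

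**Lemma 9.** *Let $T$ be a finite set. For $t\in T$ let $J_t$ be a finite set of integers, and let $g_{tj}$, $j\in J_t$, be supporting functions of $P$. Suppose that for each pair $(t,j)$ there is a random point $\chi^{tj}\in P$, taking finitely many values, with the following properties.*

1. *Always $g_{tj}(\chi^{tj})>0$, and $g_{tl}(\chi^{tj})=0$ for all $l\in J_t$ with $l>j$.*
2. *For any choice of at most one index $l(u)\in J_u$ for each $u\ne t$, the events $g_{u,l(u)}(\chi^{tj})=0$ are independent, and each has probability at least $1/2$.*

*Then $\sum_t|J_t|\le{\rm xc}(P)$, and $\sum_t|J_t|\le2\sum_id_i^2$ for every conic formulation of $P$.*

*Proof.* Take a conic formulation and fix a preimage $z(\chi)\in K\cap A$ of each point $\chi$ that occurs. Let

$$\alpha_i(t,j)=\Pr\big[z_i(\chi^{tj})\notin G_i(g_{tj})\big].$$

By property 1 and Lemma 8, $\sum_i\alpha_i(t,j)\ge1$ for every pair $(t,j)$. So it suffices to show, for fixed $i$, that $\sum_{t,j}\alpha_i(t,j)$ is at most $2d_i^2$, and at most $1$ if $K_i=\mathbb R_+$. Below, an empty intersection of faces means $K_i$. All the intersections are nonempty faces, since they contain the origin.

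If $\alpha_i(t,j)>0$, then property 1 gives

$$\bigcap_{l\in J_t,\ l>j}G_i(g_{tl})\not\subseteq G_i(g_{tj}). \tag{12}$$

For fixed $t$ this happens for at most $d_i$ indices $j$, since each of them gives a strict inclusion in the chain of these intersections. So the pairs with $\alpha_i(t,j)>0$ can be split into at most $d_i$ groups, each having at most one pair for every $t$.

Consider one group. Index its pairs by their first coordinates, which form a set $U\subseteq T$, and write $g_t,G_t,\chi^t,\alpha_t$ for the corresponding objects. Let $R_t=\{u\in U\setminus\{t\}:g_u(\chi^t)=0\}$. Since $z_i(\chi^t)\in G_u$ for all $u\in R_t$,

$$\alpha_t\le\Pr\Big[\bigcap_{u\in R_t}G_u\not\subseteq G_t\Big].$$

Let $R$ be a uniformly random subset of $U$, and let $E_t$ be the event $\bigcap_{u\in R\setminus\{t\}}G_u\not\subseteq G_t$. By property 2, $R_t$ can be coupled with $R$ so that $R\setminus\{t\}\subseteq R_t$. Hence $\alpha_t\le\Pr[E_t]$.

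We now count as in the sampling lemma of Gärtner and Welzl [9]. The event $E_t$ is independent of the event $t\in R$, so

$$\sum_{t\in U}\Pr[E_t]=2\,\mathbb E\,|\{t\in R: E_t\text{ occurs}\}|\le2d_i .$$

The inequality holds because intersecting $K_i$ successively with the faces $G_t$ counted here gives a strict inclusion at every step. Summing over the groups gives the bound $2d_i^2$.

If $K_i=\mathbb R_+$, there is at most one group, and $G_t=\{0\}$ for all $t\in U$ by (12). Then $E_t$ occurs only if $R\subseteq\{t\}$, so $\sum_{t\in U}\alpha_t\le|U|\,2^{1-|U|}\le1$. □

To apply the lemma, we use a set $D$ of indices to locate $s$, and choose the other integer variables at random. The supporting functions come from particular cycle inequalities of Van Vyve [13]; we verify directly what we need about them.

**Proposition 10.** *Let $D\subseteq\{1,\dots,n\}$ be such that the numbers $f(b_k)$, $k\in D$, are distinct. Let $\Lambda(D)$ be the number of pairs $(k,t)$ with*

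$$k\in D,\qquad t\notin D,\qquad f(b_k)<b_t,\qquad f(b_k)\ne f(b_t).$$

*Then $P={\rm conv}(X^{\rm CM})$ satisfies the hypotheses of Lemma 9 with $\sum_t|J_t|=\Lambda(D)$.*

*Proof.* We may assume $D\neq\emptyset$. Let $T=\{1,\dots,n\}\setminus D$ and $B^D=\{b_k:k\in D\}+\mathbb Z$. For $t\in T$ put $c_0=b_t-1$, and let $c_1<c_2<\cdots$ be the points of $B^D$ greater than $c_0$. Write $c_i=b_{k_i}+a_i$ with $k_i\in D$ and $a_i\in\mathbb Z$, $i\ge1$. (All these quantities depend on $t$.) Let

$$J_t=\{j\ge1:\ 0\le c_j<b_t\}.$$

The indices $k_j$, $j\in J_t$, are distinct, and they are exactly the $k\in D$ with $f(b_k)<b_t$ and $f(b_k)\ne f(b_t)$. So $\sum_t|J_t|=\Lambda(D)$. For $j\in J_t$ define the affine function

$$g_{tj}=s-b_t+r_t+(b_t-c_j)y_t+\sum_{i=1}^j\big[r_{k_i}+(c_i-c_{i-1})(y_{k_i}+a_i)\big].$$

Call a point of $X^{\rm CM}$ *standard* if

$$s\in B^D\cap[0,1),\qquad y_k=\lceil b_k-s\rceil\ \ (k\in D),\qquad r_u=(b_u-s-y_u)^+\ \ (1\le u\le n).$$

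Since $b>\mathbf 0$, every choice of $s\in B^D\cap[0,1)$ and of $y_u\in\mathbb Z_+$, $u\in T$, determines a standard point.

CLAIM: *The function $g_{tj}$ is nonnegative on $X^{\rm CM}$. At a standard point its value depends only on $s$ and $y_t$. This value is zero if $c_j\le s+y_t\le c_j+1$, and positive if $s+y_t>c_j+1$.*

PROOF. For a point of $X^{\rm CM}$, an index $u$ and $\beta\in[b_u-1,b_u]$, let

$$\varepsilon_u(\beta)=r_u-\int_\beta^{b_u}\lceil v-s-y_u\rceil\,dv .$$

By Lemma 1, $\varepsilon_u(\beta)\ge0$. Since $y$ and the $a_i$ are integral,

$$\varepsilon_t(c_j)=r_t+(b_t-c_j)y_t-\int_{c_j}^{b_t}\lceil v-s\rceil\,dv,$$

$$\varepsilon_{k_i}(c_{i-1}-a_i)=r_{k_i}+(c_i-c_{i-1})(y_{k_i}+a_i)-\int_{c_{i-1}}^{c_i}\lceil v-s\rceil\,dv,\qquad 1\le i\le j .$$

These integrals add up to $\int_{b_t-1}^{b_t}\lceil v-s\rceil\,dv=b_t-s$. Hence

$$g_{tj}=\varepsilon_t(c_j)+\sum_{i=1}^j\varepsilon_{k_i}(c_{i-1}-a_i)\ge0 .$$

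At a standard point, $s+y_{k_i}+a_i$ belongs to $B^D\cap[c_i,c_i+1)$. As $B^D$ has no point in $(c_{i-1}+1,c_i+1)$, this number lies in $[c_{i-1},c_{i-1}+1]$. By the equality case of Lemma 1, $\varepsilon_{k_i}(c_{i-1}-a_i)=0$. So $g_{tj}=\varepsilon_t(c_j)$, and the claim follows from Lemma 1.

Taking $s=f(c_j)$ and $y_t=\lfloor c_j\rfloor$ shows that $g_{tj}$ is supporting. Let $\chi^{tj}$ be the standard point with

$$s=f(c_{j+1}),\qquad y_t=\lfloor c_{j+1}\rfloor+1,$$

in which each $y_u$, $u\in T\setminus\{t\}$, is set to $\lceil b_u-s\rceil$ or to $(\lceil b_u-s\rceil-1)^+$ by an independent fair coin.

At this point $s+y_t=c_{j+1}+1>c_j+1$. For $l\in J_t$ with $l>j$ we have $c_l<b_t<c_{j+1}+1\le c_l+1$. So the claim gives property 1.

Now let $u\in T\setminus\{t\}$ and $l\in J_u$, and let $\beta$ be the number $c_l$ associated with $u$. Then $\beta\ge0$ and $b_u-1<\beta<b_u$. So $\lceil\beta-s\rceil$ is nonnegative and is one of the two values offered to $y_u$. By the claim, $g_{ul}(\chi^{tj})$ vanishes for that value and depends only on the coin of $u$. This gives property 2. □

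**Theorem 11.** *We have ${\rm xc}({\rm conv}(X^{\rm CM}))\ge\max\{N/5,\ N-m^2-2n\}$. Every conic formulation of ${\rm conv}(X^{\rm CM})$ satisfies $\sum_id_i^2\ge N/9$.*

*Proof.* Let $P={\rm conv}(X^{\rm CM})$. Let $D_0$ contain one index for each distinct value among $f(b_1),\dots,f(b_n)$, so that $|D_0|\le m$. For every $t$, at least $m_t-2$ indices $k\in D_0$ satisfy $f(b_k)<b_t$ and $f(b_k)\ne f(b_t)$. By Lemma 9 and Proposition 10,

$${\rm xc}(P)\ge\Lambda(D_0)\ge\sum_{t\notin D_0}(m_t-2)\ge N-m^2-2n .$$

Next let $D$ be a uniformly random subset of $D_0$. For each $t$ and each of the above indices $k$ we have $k\neq t$, so the event $k\in D$, $t\notin D$ has probability at least $1/4$. Hence $\Lambda(D)\ge(N-2n)/4$ for some $D$. It follows that

$$N\le4\,{\rm xc}(P)+2n\qquad\text{and}\qquad N\le8\sum_id_i^2+2n .$$

Finally, $P$ is pointed and has dimension $2n+1$. By Lemma 8, both ${\rm xc}(P)$ and $\sum_id_i^2$ exceed $2n$. □

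## 4 The Extension Complexity of conv($X^{\rm CMF}$)

When $b\le\mathbf 1$, the flow variables can take over the role of the set $D$. The fooling set method (see [8]) then gives a sharper bound.

**Proposition 12.** *If $b\le\mathbf 1$, then ${\rm xc}({\rm conv}(X^{\rm CMF}))\ge N-n$.*

*Proof.* Consider the $N-n$ pairs $(t,j)$ with $0<f_j<b_t$. Since $b\le\mathbf 1$, for each of them there is an index $k$ with $b_k=f_j$. Let

$$g_{tj}=s+r_k+x_k+r_t+(b_t-f_j)y_t-b_t .$$

This function is nonnegative on $X^{\rm CMF}$: use $s+r_t\ge b_t$ if $y_t=0$, and $s+r_k+x_k\ge f_j$ if $y_t\ge1$. It vanishes at $(0,\mathbf 0,b,\mathbf 1)$, so it is supporting. Define $\chi^{tj}\in X^{\rm CMF}$ by

$$s=f_{j-1},\qquad (r_t,x_t,y_t)=(b_t-s,0,0),\qquad (r_u,x_u,y_u)=(0,(b_u-s)^+,1)\ \ (u\ne t).$$

At this point $r_u+x_u=(b_u-s)^+$ for every $u$. Therefore

$$g_{tl}(\chi^{tj})=(f_l-f_{j-1})^+,\qquad g_{ul}(\chi^{tj})=(f_{j-1}-f_l)^+\ \ (u\ne t).$$

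In particular $g_{tj}(\chi^{tj})>0$. Moreover $g_{ul}(\chi^{tj})=0$ if $u=t$ and $l<j$, and also if $u\ne t$ and $l\ge j$. So for any two distinct pairs, one of the two functions vanishes at the point of the other pair.

Take an extended formulation, and fix preimages $z(\chi^{tj})$. By Lemma 8, each pair $(t,j)$ has a factor $K_i=\mathbb R_+$ with $G_i(g_{tj})=\{0\}$ and $z_i(\chi^{tj})>0$. If two pairs had the same factor, each of their functions would be positive at the point of the other. So there are at least $N-n$ inequalities. □

We can now prove the main result.

**Theorem 13.** *For every positive rational vector $b$,*

$$\max\{N/5,\ N-m^2-2n\}\ \le\ {\rm xc}({\rm conv}(X^{\rm CMF}))\ \le\ N+\min\{N,\ 2n\lceil\log_2C\rceil\}+5n+3 .$$

*In particular, the extension complexity is $\Theta(N)$. If $b\le\mathbf 1$, it lies between $N-n$ and $N+5n+3$. These upper bounds are given by explicit formulations with at most $5n+3$ variables. For every positive rational $b$, each conic formulation of ${\rm conv}(X^{\rm CMF})$ satisfies $\sum_id_i^2\ge N/9$.*

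*Proof.* The upper bounds follow from Theorems 2 and 6 and Corollary 4. Deleting $x$ projects $X^{\rm CMF}$ onto $X^{\rm CM}$, so the lower bounds follow from Theorem 11 and Proposition 12. The order is $\Theta(N)$ because $N\ge n$. □

Thus a formulation by linear inequalities and second-order cones, of any dimensions, has at least $N/36$ such constraints. A semidefinite formulation with blocks of orders $k_i$ has $\sum_ik_i^2\ge N/9$.

**Corollary 14.** *The extension complexity of ${\rm conv}(X^{\rm CMF})$ is*

1. *$\Theta(n^2)$ if $f(b_1),\dots,f(b_n)$ are distinct;*
2. *$n^2/2+\mathcal O(n)$ if $b_1,\dots,b_n$ are distinct numbers in $(0,1]$;*
3. *$(1+o(1))\,nm$ along any sequence of instances with $b\ge\mathbf 1$, $m=o(n)$ and $\log C=o(m)$.*

*Proof.* In the three cases, respectively, $n(n+1)/2\le N\le n(n+1)$, $N=n(n+1)/2$ and $N=nm$. Apply Theorem 13. □

### 4.1 The Difference Set

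The formulations of [3] pass through the *difference set* $X^{\rm DIF}$, which for $0=b_0<b_1\le\dots\le b_n$ is defined by

$$\sigma_k+r_t+y_t\ge b_t-b_k,\ \ 0\le k<t\le n;\qquad\sigma\in\mathbb R_+^{n+1},\ r\in\mathbb R^n_+,\ y\in\mathbb Z^n_+ .$$

The same arguments determine the size needed for this set.

**Theorem 15.** *The polyhedron ${\rm conv}(X^{\rm DIF})$ has an extended formulation with $\mathcal O(n)$ variables and $2N+\mathcal O(n)$ inequalities, and none with fewer than $N/5$ inequalities.*

*Proof.* The projection of $X^{\rm DIF}$ onto $(\sigma_0,r,y)$ is $X^{\rm CM}$, so Theorem 11 gives the lower bound. For the upper bound take (4)–(6), $r,y\ge\mathbf 0$, $\sigma_0\ge s$ and

$$\sigma_k-s+b_k\ge\textstyle\int_\beta^{b_k}\mu,\qquad1\le k\le n,\ \beta\in B_k\cup\{b_k\}.$$

Given a point of $X^{\rm DIF}$, let $s=\max_t(b_t-r_t-y_t)^+$. The inequalities $\sigma_k+r_t+y_t\ge b_t-b_k$ also hold for $t\le k$, so $\sigma_k\ge(s-b_k)^+$ for all $k\ge0$. Equivalently, $\sigma_k-s+b_k\ge(b_k-s)^+$. By Lemma 1, the cell averages of $\lceil v-s\rceil$ then satisfy the system.

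Conversely, given a solution, define $s^\theta$ and $y^\theta$ as in the proof of Theorem 2. Put $\sigma_k^\theta=(s^\theta-b_k)^+$ and $r_t^\theta=(b_t-s^\theta-y_t^\theta)^+$. Then $(\sigma^\theta,r^\theta,y^\theta)\in X^{\rm DIF}$. The identity $\mathbb Es^\theta=s$ and the claim in that proof give $\mathbb E\sigma^\theta\le\sigma$ and $\mathbb Er^\theta\le r$. Increasing $\sigma$ and $r$ preserves feasibility, so $(\sigma,r,y)\in{\rm conv}(X^{\rm DIF})$. □

## 5 The Two Stage Stochastic Lot-sizing Problem

In the stochastic model the number of batches in a scenario may be bounded. More generally, following [3], let $W$ be defined by constraints $l_j\le y_j\le u_j$ and $l_{jk}\le y_j-y_k\le u_{jk}$ whose bounds are integers or infinite.

**Proposition 16.** *Adding the constraints of $W$ to the system of Theorem 2 or Theorem 6 gives an extended formulation of ${\rm conv}(X^{\rm CMF}\cap W)$.*

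*Proof.* The map $a\mapsto\lfloor a+\theta\rfloor$ is nondecreasing, fixes the integers and commutes with integer shifts. So if $y$ satisfies the constraints of $W$, then every vector $y^\theta$ in the proof of Theorem 2 satisfies them too. □

With upper bounds on $y$ only, optimization takes far fewer operations than the worst-case size of a formulation. We use the convexity of the cost along integer steps of $s$, a property familiar from simple integer recourse [10] and related to the discrete convexity in [15, 16].

**Theorem 17.** *Let $k_t\in\mathbb Z_+\cup\{+\infty\}$, $1\le t\le n$. The problem*

$$\min\Big\{hs+\sum_{t=1}^n(e_tr_t+p_tx_t+q_ty_t):\ (s,r,x,y)\in X^{\rm CMF},\ y_t\le k_t,\ 1\le t\le n\Big\}$$

*can be solved with $\mathcal O(n\log n)$ arithmetic operations, comparisons and roundings.*

*Proof.* The problem is unbounded if $h<0$, if some $e_t<0$, or if $k_t=+\infty$ and $q_t+\min\{p_t,0\}<0$ for some $t$. Assume that none of these occurs.

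Fix $t$, drop the index, and let $u=b-s$. Put

$$\bar p=\min\{p^+,e\},\qquad a=e-\bar p,\qquad\bar q=q+\min\{p,0\},\qquad\kappa(v)=\min\{v^+,1\}.$$

For given $y$, an optimal choice is $r=(u-x)^+$, with $x=y$ if $p<0$, $x=\min\{u^+,y\}$ if $0\le p\le e$, and $x=0$ if $p>e$. In each case the cost of the scenario is

$$\bar pu^++\bar qy+a(u-y)^+=\bar pu^++a(u-k)^++\sum_{0\le i<y}\bar q+\sum_{y\le i<k}a\kappa(u-i).$$

Here and below, terms containing $u-k$ are omitted if $k=+\infty$. Since $a\kappa(u-i)$ is nonincreasing in $i$, an optimal $y$ is the number of indices $0\le i<k$ with $a\kappa(u-i)>\bar q$. The optimal cost is

$$\varphi(u)=\bar pu^++a(u-k)^++\sum_{0\le i<k}\min\{\bar q,\ a\kappa(u-i)\}.$$

The terms of the sum equal $\min\{\bar q,a\}$ for $i<\lfloor u\rfloor$ and $\min\{\bar q,0\}$ for $i>\lfloor u\rfloor$. So $\varphi(u)$ and an optimal $(r,x,y)$ can be computed with $\mathcal O(1)$ operations. Likewise, on any interval of length one, $\varphi$ is continuous and has $\mathcal O(1)$ linear pieces, which can be computed with $\mathcal O(1)$ operations. Telescoping gives

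$$\varphi(u)-\varphi(u-1)=\bar p\,\kappa(u)+\min\{\bar q,\ a\kappa(u)\}+\big(a\kappa(u-k)-\bar q\big)^+ .$$

This function is continuous, nondecreasing and zero for $u\le0$, and it has $\mathcal O(1)$ linear pieces on the whole line.

It remains to minimize $\Phi(s)=hs+\sum_t\varphi_t(b_t-s)$ over $s\ge0$. By the above, $\Delta(s)=\Phi(s+1)-\Phi(s)$ is continuous, nondecreasing and piecewise linear with $\mathcal O(n)$ breakpoints. It equals $h\ge0$ for $s\ge\max_tb_t$. Sort the breakpoints and scan them, updating value and slope, to find the least $s_0\ge0$ with $\Delta(s_0)\ge0$.

For $0\le s<s_0$ we have $\Phi(s+1)<\Phi(s)$, and for $s>s_0+1$ we have $\Phi(s-1)\le\Phi(s)$. So the minimum is attained in $[s_0,s_0+1]$. On this interval $\Phi$ has $\mathcal O(n)$ breakpoints, and a second sort and scan finds a minimizer. □
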